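\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title[A universal initialization for gradient flow on control space]
{Gradient flow steers every bracket-generating system from one universal
initialization, but not from a Brownian one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct an explicit continuous initial path from which gradient flow on
control space reaches every target, for every bracket-generating family of
smooth, globally Lipschitz vector fields. From the same path, the lifting
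equation of Sussmann's continuation method is globally solvable. For a given
system and target, a piecewise constant initial control suffices. Moreover, we
show that Brownian initialization can fail with probability arbitrarily close
to one, already for systems of step three. This settles in the negative the
general convergence problem left open by Gassiat and Suciu. Finally, we prove
that no H\"older rough path is a universal initialization.
\end{abstract}

\maketitle

\section{Introduction}

Steering a nonholonomic system and training a very deep residual network are
instances of the same problem: find a control $u$ whose endpoint $E(u)$ is a
given target. One can run gradient flow on the squared distance from $E(u)$ to
the target. One can also choose a path to the target and lift it to control
space with the pseudoinverse of the Jacobian of $E$, which is the continuation
method of Sussmann \cite{Sus93}. For bracket-generating vector fields, a
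solution exists by the Chow--Rashevskii theorem. Neither flow need find it,
since the Jacobian loses rank at singular controls and may also degenerate at
infinity.

In \cite{CE24}, Chen and Mu\~noz Ewald join gradient flow to the pseudoinverse
flow by a one-parameter family. They show that under the latter the output
travels along a straight segment for as long as the Jacobian has full rank.
The distance to be covered in output space is thus known in advance, and
convergence becomes a question about rank loss alone. We study these flows in
two open problems on control space.

The first is the global solvability of the lifting equation. It is known for
strongly bracket-generating systems and for some other special classes
\cite{Sus93,CS98,CC03,Chi06}. We prove it for all bracket-generating systems of
globally Lipschitz fields, from an initialization that depends only on the
number of controls. The same initialization makes every flow in the family of
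\cite{CE24} converge, including standard gradient flow
(Theorem \ref{thm-universal}). It consists of small loops, run faster and
faster towards the final time, each of which guarantees a definite amount of
progress in output space.

The second problem comes from the work of Gassiat and Suciu \cite{GS24}. They
showed that initializing with Brownian motion removes all non-optimal critical
points, and proved almost sure convergence of gradient flow for elliptic and
for step-two nilpotent systems. The general bracket-generating case was left
open. We show that convergence fails at step three, for Brownian motion and
for fractional Brownian motion of any Hurst index above $1/3$
(Theorem \ref{thm-brownian}). If the step may be larger, it fails for every
H\"older exponent (Theorem \ref{thm-holder}). We do not decide the Brownian
case for step-two systems that are not nilpotent.

Section \ref{sec:applications} gives applications to residual networks of fixed
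width and to quantum gates, and section \ref{sec:related} discusses related
work. An appendix collects the facts we use about rough paths and proves a
smoothing estimate.

\section{Main results}

Consider smooth vector fields $X_1,\dots,X_m$ on $\R^n$. They are
\emph{bracket generating} at a point if their iterated Lie brackets span $\R^n$
there. They have \emph{step $r$} if brackets of length at most $r$ suffice at
every point. Fix a starting point $\xi_0$ and a path $w:[0,1]\to\R^m$ with
$w(0)=0$, which we call the \emph{initialization}. For
$u\in\HH:=L^2([0,1];\R^m)$, let
\begin{align}\label{system}
 d\xi=\sum_i X_i(\xi)\,(dw^i+u_i\,dt),\qquad \xi(0)=\xi_0,\qquad
 E_w(u):=\xi(1).
\end{align}
If $\dot w\in\HH$, starting at $u=0$ is the same as starting the classical
problem at the control $\dot w$. The meaning of \eqref{system} for irregular
$w$ will be specified in each case. The Jacobian $D=D[u]:\HH\to\R^n$ of $E_w$
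is determined by
\begin{align}\label{adjoint}
 (D^T\lambda)_i(t)=\lambda\cdot\Gamma_tX_i(\xi(t)),
\end{align}
where $\Gamma_t$ is the derivative of the flow of \eqref{system} from time $t$
to time $1$.

Given a target $\xi_*$, the cost is $\CC(u)=\frac12|E_w(u)-\xi_*|^2$. Write
$D^+$ for the pseudoinverse. The flows of \cite{CE24} are, for $\alpha\in[0,1]$,
\begin{align}\label{flows}
 \partial_su&=-\big(\alpha(D^TD)^++(1-\alpha)I\big)\nabla\CC\nonumber\\
 &=-\big(\alpha D^++(1-\alpha)D^T\big)(E_w(u)-\xi_*).
\end{align}
Here $\alpha=0$ is standard gradient flow and $\alpha=1$ is the \emph{adapted
flow}. The \emph{lifting equation} along a path $\gamma$ starting at
$E_w(u(0))$ is
\begin{align}\label{lifting}
 \partial_su=D^+\gamma'(s).
\end{align}
We consider \eqref{lifting}, and \eqref{flows} for $\alpha>0$, on the open set
where $D$ is onto. There $D^+=D^T(DD^T)^{-1}$, and \eqref{lifting} gives
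$E_w(u(s))=\gamma(s)$.

\begin{remark}\label{rem-segment}
As in \cite{CE24}, the adapted flow is the lifting equation along the segment
$\gamma(s)=\xi_*+e^{-s}(E_w(u(0))-\xi_*)$, $s\ge0$.
\end{remark}

\noindent\textbf{Notation}. The time of the control system is $t$, and the time
of the flow is $s$. The norm of $\HH$ is $\|\cdot\|$, and $\|\cdot\|_\infty$ is
the supremum over $t$. We write $C_b^\infty$ for smooth functions that are
bounded together with all their derivatives.

\subsection{A criterion for convergence}
For $K\subset\R^n$, define the non-increasing function
\begin{align}
 \mu(R):=\inf\big\{\|D[u]^T\lambda\|:\ |\lambda|=1,\ \|u\|\le R,\
 E_w(u)\in K\big\}.
\end{align}
The following is a form of the Hadamard--L\'evy argument (see \cite{Rab97})
which covers the whole family \eqref{flows}.

\begin{lemma}\label{lem-criterion}
Assume that $D$ is locally Lipschitz, that $E_w(u^0)\in K$, and that
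\begin{align}\label{budget}
 \int_{\|u^0\|}^\infty\mu(R)\,dR>L .
\end{align}
\begin{enumerate}
\item[(a)] For every $C^1$ path $\gamma$ in $K$ of length at most $L$ starting
at $E_w(u^0)$, the solution of \eqref{lifting} from $u^0$ is global and has
finite length.
\item[(b)] Suppose that $|E_w(u^0)-\xi_*|\le L$ and that $K$ contains the
closed ball of radius $L$ about $\xi_*$. For every $\alpha\in[0,1]$, the
solution of \eqref{flows} from $u^0$ is global and converges in $\HH$, and
$\CC\to0$ exponentially.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $R_0$ with $\int_{\|u^0\|}^{R_0}\mu=L$. By \eqref{budget} and
monotonicity, $\mu(R_0)>0$. Along a maximal solution, put
$R(s)=\|u^0\|+\int_0^s\|\partial_su\|\ge\|u(s)\|$. In case (a) we have
$\mu(R)R'\le|\gamma'|$. In case (b), the residual $e=E_w(u)-\xi_*$ satisfies
\begin{align}\label{residual}
 -|e|\,\partial_s|e|=\alpha|e|^2+(1-\alpha)\|D^Te\|^2 .
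\end{align}
So the output stays in $K$, and the right side of \eqref{residual} is at least
\begin{align}
 \mu(R)|e|\big(\alpha\|D^+e\|+(1-\alpha)\|D^Te\|\big)\ge\mu(R)|e|R' .
\end{align}
In both cases, integration gives $R(s)\le R_0$. The solution therefore has
finite length, and $DD^T\ge\mu(R_0)^2I$ along it. At a finite terminal time it
would converge to a point where $D$ is onto, and could be continued.
Exponential decay follows from \eqref{residual}.
\end{proof}

\subsection{A universal initialization}
For $k\ge1$, set
\begin{align}
 a_k:=(2m)^{-2k},\qquad n_k:=(2m)^{k^2}.
\end{align}
Consider the tree of words of length at most $k$ in the letters $1,\dots,m$,
and traverse it depth first, starting and ending at the empty word. Move by
$a_k$ in the $i$-th coordinate of $\R^m$ when the letter $i$ is appended, and
by $-a_k$ when it is deleted. We call the resulting closed polygonal path the
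\emph{tour of depth $k$}. Its length is at most $2a_k(2m)^k\le1$.

List $n_1$ tours of depth $1$, then $n_2$ tours of depth $2$, and so on. Let
$w_*$ run through the $j$-th tour of this list at constant speed during
\begin{align}
 I_j:=[1-2^{1-j},\,1-2^{-j}],\qquad j=1,2,\dots,
\end{align}
and put $w_*(1)=0$. This path is continuous. Let $w_k$ agree with $w_*$ until
the last tour of depth $k$ ends, and vanish afterwards. Then $\dot w_k$ is a
piecewise constant control. For $w=w_*$, \eqref{system} is an ordinary
differential equation on $[0,1)$. We will see that its solution has a limit at
$t=1$, which defines $E_{w_*}$.

\begin{thm}\label{thm-universal}
Let $X_1,\dots,X_m$ be smooth and globally Lipschitz on $\R^n$, and let
$w=w_*$. Let $\xi_0\in\R^n$ and $u^0\in\HH$ be arbitrary.
\begin{enumerate}
\item[(a)] Let $\gamma$ be a $C^1$ path of finite length starting at
$E_w(u^0)$, on whose closure the fields are bracket generating. Then the
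solution of \eqref{lifting} from $u^0$ is global and has finite length.
\item[(b)] Suppose that the fields are bracket generating everywhere. For all
$\xi_*\in\R^n$ and $\alpha\in[0,1]$, the flow \eqref{flows} from $u^0$
converges to a control with endpoint $\xi_*$, and $\CC\to0$ exponentially.
\end{enumerate}
Moreover, for $u^0=0$ and given fields, $\xi_0$, and $\gamma$ or $\xi_*$, the
same conclusions hold with $w=w_k$ for all sufficiently large $k$.
\end{thm}

\begin{proof}
Let $w$ be $w_*$ or $w_k$, and let $\Psi_t$ be the flow of \eqref{system} with
$u=0$ from time $0$ to time $t$. Traversing an edge backwards undoes its
forward traversal. So when a tour of depth $k$ is at the word $i_1\cdots i_l$,
\begin{align}\label{vertex}
 \Psi_t=e^{a_kX_{i_l}}\circ\cdots\circ e^{a_kX_{i_1}} .
\end{align}
In particular, $\Psi_t$ is the identity between tours, and it tends to the
identity locally uniformly as $t\to1$. Writing $\xi(t)=\Psi_t(\zeta(t))$, we get
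\begin{align}\label{pulledback}
 \dot\zeta=\sum_iu_iY_i(t,\zeta),\qquad Y_i(t,\cdot):=\Psi_t^*X_i .
\end{align}
Each $\Psi_t$ is the flow along a path of length at most $1$. Hence the $Y_i$
have linear growth and locally bounded derivatives of all orders in $\zeta$,
uniformly in $t$ and $k$. It follows that $E_w(u)=\zeta(1)$ is well defined and
smooth in $u$. Formula \eqref{adjoint} holds with $Y_i(t,\zeta(t))$ in place of
$X_i(\xi(t))$, and with $\Gamma_t$ computed from \eqref{pulledback}.

Let $K$ be a compact set on which the fields are bracket generating. Constants
below depend only on $K$ and the fields. By compactness, there are $r$ and
$c>0$ such that for every $\zeta\in K$ and $|\lambda|=1$, some bracket
\begin{align}
 Z=[X_{i_1},[\dots,[X_{i_l},X_i]]],\qquad 0\le l\le r-1,
\end{align}
has $|\lambda\cdot Z(\zeta)|\ge c$. Take $k\ge r$ large, write $a=a_k$, and let
$I_j$ carry a tour of depth $k$. For $S\subset\{1,\dots,l\}$, let $t_S\in I_j$
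be a time at which the tour visits the subword of $i_1\cdots i_l$ indexed by
$S$. The mixed derivative $\partial_{b_1}\cdots\partial_{b_l}$ of
$(e^{b_1X_{i_1}})^*\cdots(e^{b_lX_{i_l}})^*X_i$ at $b=0$ is $Z$, so
\eqref{vertex} gives
\begin{align}
 \sum_S(-1)^{l-|S|}\,Y_i(t_S,\zeta)=a^lZ(\zeta)+O(a^{l+1}).
\end{align}
Thus $|\lambda\cdot Y_i(t_S,\zeta)|\ge3a^r$ for some $S$. On $I_j$ we have
$|\dot w|\le2^j$, and so $|\partial_tY_i(t,\zeta)|\le C2^j$. Therefore
\begin{align}\label{visible}
 |\lambda\cdot Y_i(t,\zeta)|\ge2a^r
 \quad\text{on a subinterval of $I_j$ of length }2^{-j}a^{r+1}.
\end{align}

Now suppose that $\zeta(1)\in K$ and $\|u\|\le R_j:=2^{j/2}a^{r+1}$. By
Cauchy--Schwarz, the integral of $|u|$ from the start of $I_j$ to time $1$ is
at most $\sqrt2\,a^{r+1}$. Solving \eqref{pulledback} backwards from time $1$,
we find
\begin{align}
 |\zeta(t)-\zeta(1)|+|\Gamma_t-I|\le Ca^{r+1},\qquad t\in I_j .
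\end{align}
This holds whatever the trajectory did before $I_j$. Applying \eqref{visible}
at $\zeta(1)$, we obtain $|(D^T\lambda)_i|\ge a^r$ on that subinterval, whence
\begin{align}
 \mu(R_j)\ge2^{-j/2}a^{2r}.
\end{align}
The $n_k$ intervals $[R_j/\sqrt2,R_j]$ that belong to tours of depth $k$ have
disjoint interiors. Since $j>n_{k-1}$, they lie beyond $\|u^0\|$ when $k$ is
large. Consequently,
\begin{align}\label{gain}
 \int_{\|u^0\|}^\infty\mu(R)\,dR\ge\tfrac14\,n_ka_k^{3r+1}
 =\tfrac14(2m)^{k^2-2k(3r+1)} .
\end{align}
The right side tends to infinity with $k$. All claims follow from Lemma
\ref{lem-criterion}, with $K$ the closure of $\gamma$ or a closed ball about
$\xi_*$.
\end{proof}

\begin{remark}
For given fields and $K$, one sufficiently large depth is enough. The proof
shows that $J$ tours of that depth, placed on $I_1,\dots,I_J$, lift every path
in $K$ from $\xi_0$ of length less than $cJ$. The length of this initialization
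is proportional to the distance to be covered, but its energy is exponential
in $J$. We make no claim of numerical efficiency.
\end{remark}

\subsection{Brownian initialization}
From now on the fields are $C_b^\infty$, and $w$ is a geometric $H$-H\"older
rough path with homogeneous norm $\|w\|_H$. Equation \eqref{system} is a rough
differential equation. The facts we need about it are (R1) and (R2) in appendix
\ref{appendix}. By (R1) and the energy bound
$\int\|\partial_su\|^2ds\le\CC(0)$, standard gradient flow exists for all time.
We say that it \emph{escapes} if, starting from $u=0$,
\begin{align}
 \|u(s)\|\to\infty\quad\text{and}\quad\lim_{s\to\infty}\CC(u(s))>0 .
\end{align}

\begin{thm}\label{thm-brownian}
Let $\frac13<H\le\frac12$. There are $C_b^\infty$ vector fields of step three
on $\R^4$, points $\xi_0,\xi_*$, and $\sigma_0>0$, such that standard gradient
flow escapes whenever $\|w\|_H\le\sigma_0$.

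Consequently, for every $\eta>0$ there is such a system for which the flow
initialized with Stratonovich Brownian motion escapes with probability at least
$1-\eta$. The same holds for fractional Brownian motion of any Hurst index above
$\frac13$.
\end{thm}

In the example, a slowly decaying coordinate rewards the growth of one control.
That growth in turn makes the other controls cancel the noise, fast enough that
the flow can never use it.

\begin{proof}
Multiplying all fields by $c>0$ amounts to replacing $w$ by $cw$ and rescaling
$u$ and $s$. The processes named have almost surely finite norm for some
$H\in(\frac13,\frac12)$, so the second assertion follows from the first.

\smallskip\noindent\emph{Step 1: The system.}
Fix an integer $q$ so large that, with $\delta=1/q$,
\begin{align}
 \nu:=\frac{2}{3+2\delta}\quad\text{satisfies}\quad\beta:=H+\nu-1>0 .
\end{align}
Then $2H>2-2\nu>\nu(1+\delta)$. In coordinates
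$(y,z,p)\in\R^2\times\R\times\R$, take
\begin{align}
 X_0=|y|^2\partial_z+\delta\,(y_1y_2-p^{q+1})\partial_p,\qquad
 X_1=\partial_{y_1},\qquad X_2=\partial_{y_2}.
\end{align}
These fields have step three, because $[X_1,[X_1,X_0]]=2\partial_z$ and
$[X_1,[X_2,X_0]]=\delta\partial_p$. The map
\begin{align}\label{chart}
 \Theta(y,z,p)=\big((1+z)y,\ (1+z)\sqrt{1-|y|^2},\ p\big)
\end{align}
has derivative $I$ at $0$. By cutting off its nonlinear part, we extend it from
a small ball $B_{2\varrho}$ to a diffeomorphism of $\R^4$ that is a translation
outside a compact set. Cut off $X_0$ outside $B_{2\varrho}$. Add the four
coordinate fields multiplied by a smooth function that vanishes exactly on
$\overline{B_\varrho}$ and equals $1$ outside $B_{2\varrho}$. Push all seven
fields forward by $\Theta$. The resulting system is $C_b^\infty$ and has step
three. We take $\xi_*=0$ and $\xi_0=\Theta(0,0,M_0^{-\delta})$, where $M_0$ is a
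large constant.

Our trajectories will stay in $B_\varrho\cap\{p>0\}$. There the four added
fields vanish, and so do the corresponding components of the gradient. Put
$P=p^{-q}$, $x=w^0+\int_0^tu_0$, $v=(u_1,u_2)$ and $\bar w=(w^1,w^2)$. Then
\begin{align}\label{model}
 y=\bar w+\int_0^tv,\qquad dz=|y|^2dx,\qquad dP=(1-y_1y_2P^{1+\delta})\,dx,
\end{align}
with $z(0)=0$ and $P(0)=M_0$, and
\begin{align}
 \CC=\tfrac12(1+z(1))^2+\tfrac12P(1)^{-2\delta}.
\end{align}

For $w=0$, the flow has $v=0$, and $u_0$ is independent of $t$ and solves
$\partial_su_0=\delta(M_0+u_0)^{-1-2\delta}$. It reaches $u_0=M_0$ in finite
time. By (R1), for small $\|w\|_H$ the flow is at that time uniformly close to
this control, and we absorb the difference into $w$. It thus suffices to study
the flow from $u_0=M_0$, $v=0$, when $\|w\|_H\le\sigma$ for a sufficiently small
$\sigma>0$.

\smallskip\noindent\emph{Step 2: The flow.}
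Let $y^\sharp=(y_2,y_1)$ and
\begin{align}
 \pi(t)=\exp\Big(-(1+\delta)\int_t^1y_1y_2P^\delta\,dx\Big).
\end{align}
Linearizing \eqref{model}, we find the gradients with respect to $(u_0,v)$:
\begin{align}
 \nabla z(1)&=\Big(|y|^2,\ 2\int_t^1y\,dx\Big),\\
 \nabla P(1)&=\Big(\pi\,(1-y_1y_2P^{1+\delta}),\
 -\int_t^1\pi P^{1+\delta}y^\sharp\,dx\Big).
\end{align}
Define a scalar $M$ and a new time $S$, starting at $M_0$ and $0$, by
\begin{align}\label{MS}
 \partial_sM=\delta P(1)^{-1-2\delta},\qquad \partial_sS=2M(1+z(1)),
\end{align}
and put $b=\delta P(1)^{-1-2\delta}/(1+z(1))$. Gradient flow becomes
\begin{align}
 \partial_S(u_0-M)&=\frac{1}{2M}\Big(-|y|^2
 +b\,\big[\pi(1-y_1y_2P^{1+\delta})-1\big]\Big),\label{u0eq}\\
 \partial_Sy&=-\A y-\A\,dF,\label{yeq}
\end{align}
where $\A$ is the inverse of $-\partial_t^2$ defined in \eqref{Adef}, and
\begin{align}\label{Fdef}
 dF=\frac{y\,(dx-M\,dt)}{M}+\frac{b\,\pi P^{1+\delta}y^\sharp\,dx}{2M}.
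\end{align}

\smallskip\noindent\emph{Step 3: The bootstrap.}
Let $\eps=(1+S)^{-1/2}$. We claim that, for a suitable constant $B\ge2$, the
following bounds hold for all $s\ge0$ and $t\in[0,1]$:
\begin{gather}
 \|y\|_\infty+\eps\|v\|_\infty\le B\sigma\eps^H,\label{boot1}\\
 \|u_0-M\|_\infty\le\frac M2,\qquad \|z\|_\infty\le\frac\varrho2,\qquad
 \frac14\le\frac{P(t)}{M_0+Mt}\le2 .\label{boot2}
\end{gather}
We choose $B$ first, then $M_0$ large, then $\sigma$ small. The constants in
$\lesssim$ and $\asymp$ depend only on $H$ and $\delta$, while $C'$ may also
depend on $B$ and $M_0$. The bounds keep the trajectory inside $B_\varrho$, and
they hold strictly at $s=0$. By continuity, it is enough to assume them up to
some time and prove that they are then strict.

Since $M\ge M_0$, \eqref{boot2} gives $P(1)\asymp M$ and
$b\asymp M^{-1-2\delta}$. By \eqref{MS},
$M^{3+2\delta}\asymp M_0^{3+2\delta}+S$, so that
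\begin{align}\label{scales}
 \eps^{-\nu}\lesssim M\lesssim M_0\eps^{-\nu},\qquad
 \eps^{H-1}\lesssim\eps^\beta M,\qquad
 \eps M+\eps^{2H}M^{1+\delta}\le C' .
\end{align}

Rescale an interval of length $\eps$ to unit length, and put
$\hat y=y/(\sigma\eps^H)$. On that interval, the rough path
$(w^0/(\sigma\eps^H),\hat y,x)$ has norm at most $C'$. In the variables
$(\hat y,P)$, the equations for $P$ and $\log\pi$ have coefficients with
derivatives bounded by $C'$, by \eqref{boot2} and \eqref{scales}. Let $G$ be a
monomial in $\hat y$ of degree at most two, times $1$, $(P/M)^\delta$ or
$(P/M)^{1+\delta}$. Then (R2) gives
\begin{align}\label{local}
 \Big|\int_IG\,dw^0\Big|\le C'\sigma|I|^H\qquad\text{for }|I|\le\eps .
\end{align}
Summing over intervals and using \eqref{scales}, we get
$|\int_0^tG\,dx|\le C'(1+Mt)$. Hence
\begin{gather}
 \|z\|_\infty+\|\log\pi\|_\infty
 \le C'\sigma^2\eps^{2H}M^{1+\delta}\le C'\sigma^2,\label{zpi}\\
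 |P(t)-M_0-x(t)|\le C'\sigma^2(1+Mt).\label{Pest}
\end{gather}
In particular $\pi\le2$, and \eqref{local} also holds for $\pi G$. The right
side of \eqref{u0eq} is at most $C'\sigma^2\eps^{2H}/M$ in absolute value. As
$2H+\nu<2$, this gives
\begin{align}\label{u0est}
 \|u_0-M\|_\infty\le C'\sigma^2\int_0^S(1+S')^{-H-\nu/2}\,dS'
 \le C'\sigma^2\eps^{2\beta}M .
\end{align}
For small $\sigma$, \eqref{zpi}--\eqref{u0est} make \eqref{boot2} strict.

\smallskip\noindent\emph{Step 4: Cancellation of the noise.}
Let $\theta=BM^{-\delta}+C'\sigma\eps^\beta$. We have
$bP^{1+\delta}\lesssim M^{-\delta}$. Together with \eqref{u0est}, this shows
that the $dt$ part of \eqref{Fdef} has density $\lesssim\sigma\theta\eps^H$. By
\eqref{local}, the $dw^0$ part contributes at most
$C'\sigma^2\eps^H|I|^H/M\lesssim\sigma\theta\eps|I|^H$ on an interval with
$|I|\le\eps$. Subdividing longer intervals, we obtain for every $\ell\le1$
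\begin{align}\label{Fest}
 \sup_{|t-t'|\le\ell}|F(t)-F(t')|
 \lesssim\sigma\theta\,(\eps\ell^H+\eps^H\ell).
\end{align}
Moreover, by \eqref{scales} and $M\ge M_0$,
\begin{align}\label{theta}
 \theta\log(2+S)\lesssim\theta_0:=BM_0^{-\delta/2}+C'\sigma .
\end{align}

Duhamel's formula for \eqref{yeq} reads
\begin{align}
 y=e^{-S\A}\bar w-\int_0^Se^{-(S-S')\A}\A\,dF_{S'}\,dS',
\end{align}
and $v=\partial_t(y-\bar w)$. Apply Lemma \ref{lem-smoothing} and \eqref{Fest},
with $\ell=(1+S-S')^{-1/2}\ge\eps$ under the integral. This yields
\begin{align}
 \|y\|_\infty+\eps\|v\|_\infty\lesssim\sigma\eps^H
 &+\sigma\int_0^S\frac{\theta(S')\,dS'}{(1+S')^{1/2}(1+S-S')^{(1+H)/2}}
 \nonumber\\
 &+\sigma\int_0^S\frac{\theta(S')\,dS'}{(1+S')^{H/2}(1+S-S')} .
\end{align}
Splitting at $S/2$ shows that both integrals are $\lesssim\theta_0\eps^H$. The
logarithm from the upper half of the second one is absorbed by \eqref{theta}.
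So the left side is at most $C_1(1+\theta_0)\sigma\eps^H$, where $C_1\ge1$
depends only on $H$ and $\delta$. Take $B=3C_1$, and then $M_0$ and $\sigma$ such
that $\theta_0\le1$. This makes \eqref{boot1} strict and proves the claim.

Finally, $\partial_sM\asymp M^{-1-2\delta}$, so $M\to\infty$. By \eqref{boot2},
$\|u\|\ge M/2\to\infty$, while $\CC\ge\frac12(1-\varrho/2)^2$ for all time.
\end{proof}

\subsection{Rougher initializations}
The path $w_*$ is not H\"older continuous for any exponent. Within the theory of
rough paths, this cannot be avoided.

\begin{thm}\label{thm-holder}
Let $0<H\le\frac12$. There are two bracket-generating $C_b^\infty$ vector fields
on $\R^2$, points $\xi_0,\xi_*$, and $\sigma>0$, such that standard gradient flow
escapes whenever $\|w\|_H\le\sigma$.

In particular, for every geometric H\"older rough path in $\R^m$, $m\ge2$, there
is a bracket-generating system for which the flow escapes.
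\end{thm}

\begin{proof}
The second assertion follows by scaling the fields and adding zero fields. For
the first, choose an integer $\kappa$ with $(\kappa-2)H\ge2$. In coordinates
$(y,p)$, let
\begin{align}
 X_0=-f_1(y)\partial_y+(f_2(y)-f_3(p))\partial_p,\qquad X_1=\partial_y .
\end{align}
Here $f_1,f_2,f_3\in C_b^\infty$ equal $y$, $y^\kappa$ and $p^2$ on $[-1,1]$, and
at each point some derivative of $f_2$ of positive order is nonzero. Repeated
brackets with $X_1$ show that the fields are bracket generating. As in
\eqref{chart}, push them forward by a diffeomorphism $\Theta$ that equals
$(1+p)(y,\sqrt{1-y^2})$ on a small ball $B_\varrho$. Take $\xi_*=0$ and
$\xi_0=\Theta(0,1/P_0)$, with $P_0=8/\varrho\ge8$.

Put $P=1/p$ and $x=w^0+\int_0^tu_0$. In $B_\varrho\cap\{p>0\}$ we have
\begin{align}
 dy=-y\,dx+dw^1+u_1\,dt,\qquad dP=(1-y^\kappa P^2)\,dx,
\end{align}
and $\CC=\frac12(1+1/P(1))^2$. Define a new time $M$, starting at $1$, by
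$\partial_sM=(1+p(1))P(1)^{-2}$. Then $\partial_Mu=\nabla P(1)$, that is,
\begin{align}\label{flow2}
 \partial_Mu_0=\pi\,(1-y^\kappa P^2)-\psi y,\qquad \partial_Mu_1=\psi,
\end{align}
where
\begin{align}
 \pi(t)&=\exp\Big(-2\int_t^1y^\kappa P\,dx\Big),\\
 \psi(t)&=-\kappa\int_t^1e^{-(x(t')-x(t))}\,\pi\,y^{\kappa-1}P^2\,dx(t').
\end{align}
We again argue by continuity, with the bounds
\begin{align}\label{boot3}
\begin{gathered}
 \|u_0-(M-1)\|_\infty\le M/2,\qquad\|u_1\|_\infty\le\sigma M^{1-H},\\
 \|y\|_\infty\le\varrho/2,\qquad P_0/2\le P\le2P_0M .
\end{gathered}
\end{align}
They hold strictly at $M=1$ if $\sigma$ is small. Constants below are
independent of $\sigma$ and $M$. Under \eqref{boot3},
\begin{align}\label{contraction}
 \tfrac12M(t'-t)-2\le x(t')-x(t)\le2M(t'-t)+1,\qquad t\le t'.
\end{align}

On an interval of length $1/M$ rescaled to unit length, the rough path
$\big(x,\ \sigma^{-1}M^H(w^1+\int_0^tu_1)\big)$ has bounded norm. We split each
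integral into such intervals and apply (R2). In
\begin{align}
 y(t)=\int_0^te^{-(x(t)-x(t'))}\,(dw^1+u_1\,dt'),
\end{align}
the contributions decay geometrically by \eqref{contraction}, so
$\|y\|_\infty\lesssim\sigma M^{-H}$. The variables $\sigma^{-1}M^Hy$ and $P/M$
are thus bounded, and $M^{2-\kappa H}\le1$. The same splitting now gives, in
this order,
\begin{gather}
 |P(t)-P_0-x(t)|\lesssim\sigma^\kappa(1+Mt),\qquad
 \|\log\pi\|_\infty\lesssim\sigma^\kappa,\\
 \|\psi\|_\infty\lesssim\sigma^{\kappa-1}M^{2-(\kappa-1)H}
 \le\sigma^{\kappa-1}M^{-H}.
\end{gather}
For small $\sigma$ it follows that $P_0-3\le P\le P_0+4M$. Integrating
\eqref{flow2}, we also get $\|u_0-(M-1)\|_\infty\lesssim\sigma^\kappa M$ and
$\|u_1\|_\infty\lesssim\sigma^{\kappa-1}M^{1-H}$. Since $\kappa>2$, the bounds
\eqref{boot3} are strict, and hence hold for all time. Finally,
$\partial_sM\gtrsim M^{-2}$, so $M\to\infty$ and $\|u\|\to\infty$, while
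$\CC>\frac12$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Residual networks of fixed width}
Equation \eqref{system} describes an infinitely deep residual network with $m$
trainable parameters per layer. Training on $N$ inputs with the $L^2$ loss is the
steering problem for $N$ copies of the system driven by the same control. We use
the Gaussian fields of \cite{AS22}. Let $g(x)=e^{-|x|^2/2}$, and let
$x_1,\dots,x_N\in\R^d$ be distinct.

\begin{coro}
Initialize with $w_*$ and $u=0$. For every $N$, the following hold.
\begin{enumerate}
\item[(a)] Use the $2d$ fields $\partial_i$ and $g\,\partial_i$ on $\R^d$, with
labels $y_j\in\R^d$. Suppose that the points $(1-\tau)x_j+\tau y_j$ are distinct
for each $\tau\in[0,1]$. Then the adapted flow converges to zero loss.
\item[(b)] Use the $d+Q$ fields $\partial_{x^i}$ and $g(x)\partial_{y^l}$ on
$\R^d\times\R^Q$, with inputs $(x_j,0)$ and targets $(x_j,y_j)$. For all labels
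$y_j\in\R^Q$ and all $\alpha\in[0,1]$, the flow \eqref{flows} converges to zero
loss.
\end{enumerate}
\end{coro}

For $d\ge2$, the hypothesis of (a) holds for almost all labels.

\begin{proof}
Brackets with the constant fields produce all partial derivatives of $g$. These
span the polynomial multiples of $g$, which take arbitrary values at distinct
points. In (a), the $N$-fold system is therefore bracket generating along the
segment, and we apply Remark \ref{rem-segment} and Theorem
\ref{thm-universal}(a). In (b), it preserves the affine space of tuples
$(x_j+c,y_j')_{j\le N}$, with $c\in\R^d$ and $y_j'\in\R^Q$, and is bracket
generating on all of that space. So Theorem \ref{thm-universal}(b) applies.
\end{proof}

\subsection{Quantum gates}
On a compact group, perturbations are transported isometrically. Over a long
horizon, independent pieces of Brownian motion can then take the place of the
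tours, even in the presence of a drift. Let $A,B_1,\dots,B_m$ generate
$\mathfrak{su}(N)$, let $T$ be a positive integer, and let $E(u)=U(T)$, where
\begin{align}
 dU=\Big(A\,dt+\sum_iB_i(\circ\,dW^i+u_i\,dt)\Big)U,\qquad U(0)=I,
\end{align}
for a Brownian motion $W$ and $u\in L^2([0,T];\R^m)$.

\begin{coro}
There is $c>0$, independent of $T$, such that with probability at least
$1-e^{-T/8}$ the lifting equation from $u=0$ is globally solvable along every
$C^1$ path in $SU(N)$ that starts at $E(0)$ and has length less than $cT$. In
particular, for large $T$ every gate is reached by lifting a geodesic.
\end{coro}

\begin{proof}
The ideal generated by the $B_i$ is nonzero, so it is all of the simple algebra
$\mathfrak{su}(N)$. This is H\"ormander's condition, under which the Malliavin
matrix at time one is almost surely invertible \cite[Section 2.3]{Nua06}. Call
$[j-1,j]$ \emph{good} if the Jacobian of its propagator has least singular value
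at least $c_1$ for all controls of norm at most $c_1$ on it. By continuity, each
interval is good with probability at least $3/4$ when $c_1$ is small. By
independence and Hoeffding's inequality, at least $T/2$ intervals are good with
the stated probability.

If $\|u\|\le c_1\sqrt T/2$, the norm of $u$ exceeds $c_1$ on at most $T/4$
intervals. Left and right multiplications are isometries, so each remaining good
interval contributes at least $c_1^2|\lambda|^2$ to $\|D^T\lambda\|^2$. Hence
$\mu(c_1\sqrt T/2)\ge c_1\sqrt T/2$. The proof of Lemma \ref{lem-criterion}(a)
applies unchanged to maps into a Riemannian manifold, and gives the claim with
$c=c_1^2/4$.
\end{proof}

\section{Some related work}\label{sec:related}

\subsection*{The continuation method}
The global existence results of \cite{Sus93,CS98,CC03,Chi06} rest on a
description of the singular controls and on a linear growth bound for $D^+$.
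They allow very general initial controls, but only special systems. Theorem
\ref{thm-universal} fixes the initialization, and needs no information about
singular controls. Another response to rank loss is to regularize the
pseudoinverse, as in \cite{JCT23}. Globally convergent steering algorithms of
other kinds are known, for instance the one in \cite{CJL13}, which is based on
nilpotent approximation.

\subsection*{Loops}
The idea of gaining full rank by following a trajectory that returns to its
starting point is due to Coron \cite{Cor92} and Sontag \cite{Son95}. Sontag's
algorithm perturbs and appends one loop at each iteration. In Theorem
\ref{thm-universal} all loops are present from the start, and the flow is left
unmodified. Their geometrically decreasing durations keep the later loops
nearly intact while the earlier ones are deformed.

\subsection*{Rough initialization}
Irregular initial controls for gradient flow were proposed in \cite{GS24}, with
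deep residual networks of small width as a motivation. The absence of singular
controls there is related to the pathwise Norris lemma of \cite{HP13}. Their
convergence proofs use \L ojasiewicz inequalities in a way that corresponds to
the case $\alpha=0$ of Lemma \ref{lem-criterion}. They describe roughness as
moving the saddle points to infinity. Theorems \ref{thm-brownian} and
\ref{thm-holder} show that the flow can still be trapped there, from an open set
of initializations.

\subsection*{Controlled networks}
That finitely many vector fields can interpolate arbitrarily many data points
was proved in \cite{CLT20,AS22}. These are controllability results. Section
\ref{sec:applications} shows that the training flows find such an interpolant
from an initialization that does not depend on the data.

\appendix
\section{Rough paths and a smoothing estimate}\label{appendix}

We use the following standard facts about a geometric $H$-H\"older rough path
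$w$ on $[0,1]$; see \cite[Chapters 9--12]{FV10}.
\begin{enumerate}
\item[(R1)] For $C_b^\infty$ fields and $u\in\HH$, equation \eqref{system} has a
unique solution, which obeys the ordinary chain rule. The map $E_w$ is
differentiable and \eqref{adjoint} holds. The solution and $D^T\lambda$, in the
uniform norm, are continuous in $(w,u)$, and Lipschitz in $u$ on bounded sets of
$(w,u)$. For bounded $u$, the translate $w+\int_0^tu$ is a geometric
$H$-H\"older rough path of norm at most $C(\|w\|_H+\|u\|_\infty)$.
\item[(R2)] Suppose that $d\zeta=V(\zeta)\,dw$ and $\|w\|_H\le A$. Suppose also
that $V$ and its derivatives of order at most $\lfloor1/H\rfloor+1$ are bounded
by $A$ within distance $1$ of the trajectory. Then
$|\zeta(t)-\zeta(t')|\le C|t-t'|^H$, where $C$ depends only on $A$, $H$ and the
dimensions. This also bounds integrals $\int G(\zeta)\,dw^i$, regarded as
additional coordinates of $\zeta$.
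\end{enumerate}

For continuous $F$ and $f$ on $[0,1]$, define
\begin{align}\label{Adef}
 (\A\,dF)(t):=\int_0^t\big(F(1)-F(t')\big)\,dt',\qquad \A f:=\A(f\,dt).
\end{align}
Thus $\A$ inverts $-\partial_t^2$ with a Dirichlet condition at $0$ and a Neumann
condition at $1$.

\begin{lemma}\label{lem-smoothing}
Let $0<H<1$, $T\ge0$ and $\ell=(1+T)^{-1/2}$. If $f(0)=0$ and $f$ has
$H$-H\"older constant at most $1$, then
\begin{align}\label{smooth1}
 \|e^{-T\A}f\|_\infty+\ell\,\|\partial_t(e^{-T\A}f-f)\|_\infty\lesssim\ell^H .
\end{align}
If $F$ is continuous and $h=e^{-T\A}\A\,dF$, then
\begin{align}\label{smooth2}
 \|h\|_\infty+\ell\,\|\partial_th\|_\infty
 \lesssim\ell\sup_{|t-t'|\le\ell}|F(t)-F(t')| .
\end{align}
\end{lemma}

\begin{proof}
For $T\le1$, both bounds follow from the exponential series, since $\A$ is
bounded from $C^0$ to $C^1$. Let $T\ge1$, so that $\ell\asymp T^{-1/2}$. By
uniform approximation we may take $F$ smooth. Extend $f$ and $F'$ to $\R$, oddly
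about $0$ and evenly about $1$, and extend $F$ as a primitive of $F'$. The
extensions of $f$ and $F'$ have frequencies $\omega\in\pi(\mathbb Z+\frac12)$, on
which $\A$ acts as $\omega^{-2}$. So $I-e^{-T\A}$ and $T\A e^{-T\A}$ are
convolutions with $\sqrt T\,k_j(\sqrt T\,\cdot)$, $j=1,2$, where
\begin{align}
 \hat k_1(\omega)=1-e^{-1/\omega^2},\qquad
 \hat k_2(\omega)=\omega^{-2}e^{-1/\omega^2}.
\end{align}
Both multipliers are smooth. Each differs from $(1+\omega^2)^{-1}$ by a function
that is $O(|\omega|^{-4})$ together with all its derivatives. Hence
$k_j-\frac12e^{-|t|}$ is $C^2$, and it decays rapidly along with its first two
derivatives. In particular, $k_j$, $k_j'$ and $k_j''$ are finite measures with
finite first absolute moments.

Now \eqref{smooth1} follows from $\int k_1=1$, $\int k_1'=0$ and the H\"older
continuity of the extension of $f$. For \eqref{smooth2}, integration by parts
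gives
\begin{align}
 h(t)&=T^{-1/2}\int\big(F(t-\tau/\sqrt T)-F(t)\big)\,k_2'(\tau)\,d\tau,\\
 \partial_th(t)&=\int\big(F(t-\tau/\sqrt T)-F(t)\big)\,k_2''(d\tau).
\end{align}
The increment of $F$ in these integrals is at most $C(1+|\tau|)$ times the
supremum in \eqref{smooth2}.
\end{proof}

\end{document}
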